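\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\prox}{prox}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Oc}{\mathcal{O}}
\newcommand{\Ot}{\tilde{\mathcal{O}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\s}{\mathbf{s}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\ub}{\mathbf{u}}
\newcommand{\vb}{\mathbf{v}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\xib}{\boldsymbol{\xi}}
\newcommand{\zero}{\mathbf{0}}

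\title{Decentralized Convex Optimization with Private Safety Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A network of $N$ agents minimizes the average of their convex losses. Each agent also has a convex constraint, which nobody knows in advance and which only that agent can measure, through noisy values and subgradients. We require safety across the network: every point queried by any agent must satisfy the constraints of all agents. We determine the communication complexity of this problem. For Lipschitz functions, a graph of diameter $D$ and a starting point with safety margin $\gamma$, our algorithm finds an $\eps$-optimal point in $\Oc(D/(\gamma\eps))$ rounds of communication. For $M$-smooth functions it needs $\Oc(D\min\{1/(\gamma\eps),\sqrt{M/(\gamma\eps)}\})$ rounds. In both cases each agent makes $\Ot(1/(\gamma\eps)^2)$ queries, whatever the dimension. In high dimension, the number of rounds is optimal up to a universal constant on every connected graph, and the number of queries is optimal up to a logarithm. These lower bounds hold even for algorithms that may query unsafe points. Finally, we show that safety does have a price when queries are free and exact: it raises the number of rounds from at most $D$ to $\Theta(D\gamma^{-1}\log(1/\eps))$.
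\end{abstract}

\section{Introduction}

Networked systems often tune a shared decision by experiment. Several plants may try out a common controller, or several clinics a common treatment rule. Each site has an operating limit that only it can measure, and a candidate should be tried only if it respects the limits of all sites. Communication then becomes part of staying safe. An agent cannot tell from its own measurements that it is about to cross the limit of a distant agent. The distant agent cannot run ahead to check, because it faces the same difficulty.

Two lines of work address parts of this problem. In decentralized optimization, $\Oc(1/\eps)$ rounds of communication and $\Oc(1/\eps^2)$ local subgradients suffice for nonsmooth convex losses \cite{LLZ20,SBB18}. The saving in communication comes from long stretches of local steps, which are taken with no regard for constraints held elsewhere. In safe black-box optimization, all queries are feasible although the constraints are unknown \cite{UAKK24,UL25,HA25}. These methods are centralized, and they rely on fresh measurements of all constraints to decide how far they can move. Can agents communicate as rarely as in the first line of work while remaining as safe as in the second?

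We show that they can, and we give the optimal number of rounds as a function of the graph, the accuracy, the safety margin and the smoothness. To the best of our knowledge, no complexity bound was previously known for safe decentralized optimization with unknown nonlinear constraints.

\textbf{Notation.} Vectors are in bold, $\|\cdot\|$ is the Euclidean norm, and $\Bc$ is the closed unit ball of $\R^d$. We write $[n]=\{1,\dots,n\}$ and $a_+=\max\{a,0\}$. The symbols $\Oc,\Omega,\Theta$ hide universal constants, and $\Ot$ also hides logarithms. A random variable $X$ is $\sigma$-subGaussian if $\E e^{tX}\le e^{t^2\sigma^2/2}$ for all $t\in\R$.

\subsection{Problem formulation}

{\bf Decentralized Optimization.} Agent $i\in[N]$ has a loss $f_i:\R^d\to\R$ and a constraint $g_i:\R^d\to\R$, both convex and unknown. Put $f=\frac1N\sum_i f_i$, $g=\max_i g_i$ and $f_\ast=\min\{f(\x):g(\x)\le0\}$. When agent $i$ \emph{queries} a point, it observes noisy values and noisy subgradients of $f_i$ and $g_i$ there. It observes nothing about the functions of other agents.

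{\bf Communication Model.} The $N\ge2$ agents are the vertices of a known connected graph of diameter $D$. An algorithm with $R$ \emph{rounds} consists of $R+1$ local stages. In a stage, each agent makes a finite adaptive sequence of queries. Between consecutive stages, each agent sends a message to each neighbor. Thus an answer obtained in stage $t$ can first affect an agent at distance $D$ in stage $t+D$.

{\bf Safety.} A point $\x$ is \emph{safe} if $g(\x)\le 0$. In particular, a safe query of agent $i$ must satisfy the $N-1$ constraints that agent $i$ cannot measure.

{\bf Goal.} Given $\eps,\delta\in(0,1)$, we want the following to hold with probability at least $1-\delta$: all queries are safe, and every agent outputs a safe point $\hat\x$ that is \emph{$\eps$-optimal}, meaning $f(\hat\x)\le f_\ast+\eps$. We count the rounds and the queries per agent.

\subsection{Contributions}

Let $\gamma$ be the margin of a known safe point, and let $M\in[1,\infty]$ be the smoothness constant, with $M=\infty$ for nonsmooth functions. Our bounds are expressed through
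\begin{equation}\label{eq:kappa}
\kappa(a):=\min\big\{1/a,\ \sqrt{M/a}\big\}.
\end{equation}

\textbf{A safe algorithm.} We give an algorithm, DSAP, that meets the goal with $\Oc(D\kappa(\gamma\eps))$ rounds and $\Ot((\gamma\eps)^{-2})$ queries per agent. The bound on rounds contains no logarithm and no factor of $N$ or $d$. See Sections \ref{sec:probe} and \ref{sec:dsap}.

\textbf{Short messages and regret.} For nonsmooth problems, messages of $\Oc(d)$ numbers suffice at a polylogarithmic cost in rounds. If each agent must play one point per round, its regret after $T$ rounds is $\Ot((\sqrt T+D)/\gamma)$, with no violation. See Section \ref{sec:variants}.

\textbf{Lower bounds.} On every connected graph, $\Omega(D\kappa(\gamma\eps))$ rounds are needed in high dimension, and $\Omega((\gamma\eps)^{-2})$ queries are needed in every dimension. We also find the round complexity when local queries are free, where safety is the only reason to communicate repeatedly. See Section \ref{sec:lower}.

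\subsection{Related works}

{\bf Safe Optimization.} For smooth convex problems with noisy first-order feedback, the log-barrier method of \cite{UAKK24} takes $\Ot(\eps^{-2})$ iterations and $\Ot(\eps^{-6})$ queries. The primal-dual method of \cite{UL25} takes $\Ot(\eps^{-4})$ queries for one constraint and $\Ot(\eps^{-5})$ for several. With exact feedback, \cite{HA25} obtains $\Oc(\sqrt T)$ regret and feasibility in every round. The safe algorithms for networks that we know of assume linear constraints, whose parameters can be estimated near the starting point; for example, \cite{CCKS23} obtains regret $\Ot(T^{2/3})$ for online losses. A general convex constraint cannot be extrapolated in this way.

{\bf Decentralized Optimization.} Without unknown constraints, the communication complexity of convex problems is studied in \cite{AS15,SBB18,LLZ20}. Private constraints are treated in \cite{AH16,XAG25}. There the agents reach joint feasibility in the limit, and their iterates may violate one another's constraints along the way.

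{\bf Techniques.} Our construction uses several known ideas. The three sequences of iterates are those of the accelerated method of \cite{AuT06}; see \cite{Cut19} for querying at running averages. Acceleration with linearized constraints appears in \cite{ZL22}, inexact affine models in \cite{DGN14}, and the log-sum-exp smoothing of a maximum in \cite{Nes05}. Inner stochastic loops on a Moreau envelope are used in \cite{TJNO20}. We compare against a point between the optimum and the known safe point, and we compensate with a weight of order $1/\gamma$. This device is used for safe linear bandits in \cite{PGBJ21} and, over networks, in \cite{AmT21}. An auxiliary iterate that lives in an optimistic set appears in \cite{HCA24}, and \cite[Lemma 9]{UL25} deduces feasibility from a small value of a Lagrangian. Our high-dimensional lower bound adapts the alternating chain of \cite{AS15,SBB18} and the random hidden directions of \cite{WS16}.

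\section{A Safe Decentralized Algorithm}

This section presents \emph{Decentralized Safe Accelerated Probing} (DSAP). Section \ref{sec:probe} describes what an agent does between exchanges, and Section \ref{sec:dsap} describes the common update and its analysis. Section \ref{sec:variants} gives two variants, and Section \ref{sec:compare} compares the guarantees with earlier ones. We use the following assumptions, in normalized units.

\begin{assumption}[Convexity and smoothness]\label{as:convex}
All $f_i$ and $g_i$ are convex and $1$-Lipschitz on $\R^d$. A number $M\in[1,\infty]$ is known. If $M<\infty$, all these functions have $M$-Lipschitz gradients.
\end{assumption}

\begin{assumption}[Noise]\label{as:noise}
For each $\phi\in\{f_i,g_i\}$, a query of agent $i$ at $\p$ returns a pair $(b,\s)$. The error $\zeta=b-\phi(\p)$ is $1$-subGaussian, $\|\s\|\le1$, and $\E\s\in\partial\phi(\p)$. Each query uses fresh, independent randomness. We write $\xib=\s-\E\s$.
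\end{assumption}

\begin{assumption}[Known safe point]\label{as:safe}
We have $g(\zero)\le-\gamma$ for a known $\gamma\in(0,1]$. The value $f_\ast$ is attained at a safe point $\x_\ast\in\Bc$.
\end{assumption}

The algorithm runs in phases with decreasing target margins $\alpha=\gamma,\gamma/2,\gamma/4,\dots$. The phase with margin $\alpha$ uses the parameters
\begin{equation}\label{eq:params}
\mu=2^{-12}\alpha,\qquad L=\min\{M,1/\mu\},\qquad K=\big\lceil\sqrt{L/\mu}\big\rceil,\qquad \iota=4\ln\frac{N}{\delta\mu},\qquad m=\Big\lceil\frac{\iota}{K\mu^2}\Big\rceil .
\end{equation}
It consists of $3K$ \emph{cycles}. A cycle takes $2m$ queries per agent and $D$ rounds.

\subsection{Local probes and information sharing}\label{sec:probe}

At the start of a cycle, all agents hold the same point $\y\in\Bc$. We will ensure that $g(\y)\le-\mu$. The ball of radius $\mu$ around $\y$ is then safe for everybody, and each agent can work inside it without communicating.

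{\bf Probing.} For one of its functions $\phi$, an agent runs the following routine ${\rm Probe}(\phi,\y)$. Set $\vb_0=\zero$. For $t=1,\dots,m$, query $\p_t=\y-\mu\vb_{t-1}$, receive $(b_t,\s_t)$, and set $\vb_t=\frac1t\sum_{\tau\le t}\s_\tau$. Return the affine function
\[
\ell(\x)=\frac1m\sum_{t=1}^m\big(b_t+\langle\s_t,\x-\p_t\rangle\big).
\]
Every query satisfies $\|\p_t-\y\|\le\mu$.

{\bf Flooding.} Agent $i$ probes $f_i$ and $g_i$. For the next $D$ rounds, each agent forwards all newly received affine functions to its neighbors, starting with its own. A message contains $\Oc(Nd)$ numbers, and at the end every agent knows all $2N$ functions.

A probe approximates a tangent of the Moreau envelope
\[
\phi^\mu(\x)=\min_{\p}\Big\{\phi(\p)+\frac{\|\p-\x\|^2}{2\mu}\Big\}.
\]
We denote the minimizer by $\prox(\x)$ and recall the standard facts for a convex $1$-Lipschitz $\phi$. The envelope is convex and satisfies $\phi-\mu/2\le\phi^\mu\le\phi$. Its gradient $\nabla\phi^\mu(\x)=(\x-\prox(\x))/\mu$ is $1/\mu$-Lipschitz and belongs to $\partial\phi(\prox(\x))$. In particular, $\|\x-\prox(\x)\|\le\mu$. Since $\prox$ is nonexpansive, $\nabla\phi^\mu$ is also $M$-Lipschitz, and hence $L$-Lipschitz.

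For the analysis only, let $\bar\zeta=\frac1m\sum_t\zeta_t$ and $\check\ell=\ell-\bar\zeta-\frac\mu2\|\vb_m\|^2$.

\begin{lemma}[Accuracy of a probe]\label{lem:probe}
Fix $\y\in\Bc$. With probability at least $1-3e^{-\iota}$,
\begin{align}
\phi^\mu(\x)&\le\check\ell(\x)+L\|\x-\y\|^2+10\mu/K&&\text{for all }\x\in\R^d,\label{eq:upper}\\
\big|\ell(\x)-\phi^\mu(\y)-\langle\nabla\phi^\mu(\y),\x-\y\rangle\big|&\le K\mu&&\text{for all }\x\in\Bc.\label{eq:tangent}
\end{align}
\end{lemma}

We call a probe \emph{accurate} if both inequalities hold. The error $K\mu$ in \eqref{eq:tangent} can be far larger than the margin $\alpha$, so a single cycle does not certify safety. The certificate will come from all cycles of the phase together.

\subsection{Decentralized Safe Accelerated Probing}\label{sec:dsap}

DSAP is given in Algorithm \ref{alg:dsap}. It maintains an auxiliary point $\z_k$, which moves quickly and need not be safe, and a running average $\x_k$, which moves slowly. Probes are centered at a prediction $\y_k$ of $\x_k$.

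Let $\ell^f_{i,k}$ and $\ell^g_{i,k}$ be the functions that agent $i$ obtains in cycle $k$. Put $\ell^f_k=\frac1N\sum_i\ell^f_{i,k}$ and $\boldsymbol\ell^g_k=(\ell^g_{i,k})_{i\in[N]}$. A vector $\Q_k\in\R^N$ accumulates the amounts by which the auxiliary points miss the margin $\alpha$ according to these models. Define
\[
\rho=\frac\gamma{16},\qquad \eta=\frac{\iota}{K\mu},\qquad \Phi(\Q)=\frac1\eta\ln\Big(1+\sum_{i=1}^Ne^{\eta Q_i}\Big).
\]
The function $\Phi$ is convex, increasing in each coordinate, and at least $\max\{0,\max_iQ_i\}$. The next auxiliary point minimizes
\begin{equation}\label{eq:H}
H_k(\z)=\rho\,\ell^f_k(\z)+\Phi\big(\Q_{k-1}+\boldsymbol\ell^g_k(\z)+\alpha\mathbf 1\big)+2K\mu\|\z-\z_{k-1}\|^2
\end{equation}
over the convex set $\Pc_k=\{\z\in\Bc:\ell^g_{i,k}(\z)\le K\mu\text{ for all }i\in[N]\}$. The minimizer is unique, so all agents compute the same iterates. All of $\x_k,\y_k,\z_k$ lie in $\Bc$.

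\begin{algorithm}[t]
\DontPrintSemicolon
\KwIn{$N$, $D$, $M$, $\gamma$, $\eps$, $\delta$}
$\hat\x=\zero$\;
\For{$j=0,\dots,\lceil\log_2(4/\eps)\rceil$}{
Set $\alpha=2^{-j}\gamma$ and compute the parameters \eqref{eq:params}\;
$\x_0=\z_0=\hat\x$, \ $\Q_0=\zero$, \ $A_0=K$\;
\For{$k=1,\dots,3K$}{
$A_k=K+k$, \ $\y_k=(A_{k-1}\x_{k-1}+\z_{k-1})/A_k$\;
$\ell^f_{i,k}={\rm Probe}(f_i,\y_k)$, \ $\ell^g_{i,k}={\rm Probe}(g_i,\y_k)$\;
Flood the affine functions for $D$ rounds\;
$\z_k=\argmin_{\z\in\Pc_k}H_k(\z)$ \ (if $\Pc_k$ is empty, $\z_k=\z_{k-1}$)\;
$\Q_k=\Q_{k-1}+\boldsymbol\ell^g_k(\z_k)+\alpha\mathbf 1$, \ $\x_k=(A_{k-1}\x_{k-1}+\z_k)/A_k$\;
}
$\hat\x=\x_{3K}$\;
}
\Return $\hat\x$
\caption{DSAP for Agent $i$}\label{alg:dsap}
\end{algorithm}

{\bf Safety and convergence analysis.} There are two difficulties. The models are too noisy to be trusted one at a time, and the probes of a cycle must be safe before their results are known. The next two lemmas handle the first difficulty. Both concern a single phase and hold conditionally on the earlier phases. We write $V_n=\sum_{k=1}^n\|\z_k-\z_{k-1}\|^2$.

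\begin{lemma}[From models to true values]\label{lem:telescope}
Let $\phi$ be one of the $2N$ functions, and let $\ell_k$ be its model in cycle $k$. Outside an event of probability $e^{-\iota}$, if all probes of the phase are accurate, then for all $n\in[3K]$,
\[
A_n\phi(\x_n)\le K\phi(\x_0)+\sum_{k=1}^n\ell_k(\z_k)+K\mu V_n+41A_n\mu .
\]
\end{lemma}

\begin{lemma}[Progress on the models]\label{lem:step}
Let $\ub=(1-\alpha/\gamma)\x_\ast$. Outside an event of probability $(N+1)e^{-\iota}$, if all probes of the phase are accurate, then every $\Pc_k$ contains $\ub$ and, for all $n\in[3K]$,
\[
\rho\sum_{k=1}^n\ell^f_k(\z_k)+\Phi(\Q_n)+2K\mu V_n\le\rho nf(\ub)+35A_n\mu .
\]
\end{lemma}

The term $V_n$ in Lemma \ref{lem:telescope} is the cost of probing at $\y_k$ before $\z_k$ is known. Lemma \ref{lem:step} pays for it. Together they bound, after every cycle, the penalized gap
\[
\Psi_\alpha(\x)=\rho\big(f(\x)-f_\ast\big)+\big(g(\x)+\alpha\big)_+ .
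\]

\begin{lemma}[Sublevel sets are safe]\label{lem:level}
If $\x\in\Bc$ and $\Psi_\alpha(\x)\le9\alpha/16$, then $g(\x)\le-7\alpha/16$ and $0\le f(\x)-f_\ast\le9\alpha/\gamma$.
\end{lemma}

This gives a margin at the averages $\x_k$. The second difficulty is to pass that margin to $\y_{k+1}$. For nonsmooth functions, the two points are within $2\mu$ of each other. For smooth functions their distance can be of order $\sqrt{\alpha/M}\gg\alpha$. The restriction $\z_k\in\Pc_k$ then ensures that this long step does not head too steeply toward any agent's boundary.

\begin{lemma}[One phase]\label{lem:phase}
Suppose a phase starts from $\x_0\in\Bc$ with $\Psi_\alpha(\x_0)\le\alpha/2$. With probability at least $1-\delta\mu$, we have $\Psi_\alpha(\x_{3K})\le\alpha/4$, and every point within distance $\mu$ of one of $\y_1,\dots,\y_{3K}$ is safe and $(19\alpha/\gamma)$-optimal.
\end{lemma}

Applying Lemma \ref{lem:phase} phase by phase gives our main result. All proofs are in Appendix \ref{app:upper}.

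\begin{theorem}[Guarantee of DSAP]\label{thm:upper}
Let Assumptions \ref{as:convex}, \ref{as:noise} and \ref{as:safe} hold, and let $\eps,\delta\in(0,1)$. With probability at least $1-\delta$, all queries of DSAP are safe, and its output is safe and $\eps$-optimal. It uses
\[
\Oc\bigg(D\min\Big\{\frac1{\gamma\eps},\sqrt{\frac{M}{\gamma\eps}}\Big\}\bigg)\ \text{rounds}\qquad\text{and}\qquad
\Oc\bigg(\frac{1}{\gamma^2\eps^2}\log\frac{N}{\gamma\eps\delta}\bigg)\ \text{queries per agent.}
\]
\end{theorem}

The graph is used only for flooding. The theorem therefore also holds for directed or time-varying networks in which a flooded message always reaches everybody within $D$ rounds.

\subsection{DSAP with short messages or one query per round}\label{sec:variants}

For nonsmooth problems, the set $\Pc_k$ can be replaced by $\Bc$, and $H_k$ is well conditioned. The agents can then minimize $H_k$ by exchanging sums, without sharing their individual models.

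\begin{proposition}[Short messages]\label{prop:short}
For $M=\infty$, a variant of DSAP has the safety, accuracy and query guarantees of Theorem \ref{thm:upper}, sends $\Oc(d)$ numbers per message, and uses $\Oc\big(\frac{D}{\gamma\eps}\log^2\frac N{\gamma\eps\delta}\big)$ rounds.
\end{proposition}

In a system that runs continuously, agent $i$ must query exactly one point $\p_{i,t}$ in every round $t$, even while messages are in transit. We then run DSAP with no last phase and let the agents replay $\y_k$ during flooding.

\begin{proposition}[Regret]\label{prop:regret}
With probability at least $1-\delta$, all points $\p_{i,t}$ are safe, and for all $i\in[N]$ and $T\ge2$,
\[
\sum_{t=1}^T\big(f(\p_{i,t})-f_\ast\big)=\Oc\bigg(\frac1\gamma\sqrt{T\log\frac{NT}{\gamma\delta}}+D\,\kappa(\gamma)\log T\bigg).
\]
\end{proposition}

Both propositions are proved in Appendix \ref{app:variants}.

\subsection{Comparison to the state of the art}\label{sec:compare}

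Table \ref{tab:compare} shows the dependence of the bounds on $D$ and $\eps$.

\begin{table}[t]
\centering
\small
\begin{tabular}{llcc}
\toprule
Method & Unknown constraints & Rounds & Queries per agent\\
\midrule
Log barrier \cite{UAKK24}, with flooding & smooth, noisy & $\Ot(D\eps^{-2})$ & $\Ot(\eps^{-6})$\\
Safe primal-dual \cite{UL25} & smooth, noisy & not studied & $\Ot(\eps^{-5})$\\
Polyak steps \cite{HA25}, with flooding & nonsmooth, exact & $\Oc(D\eps^{-2})$ & $\Oc(\eps^{-2})$\\
Communication sliding \cite{LLZ20} & none & $\Oc(C_G\,\eps^{-1})$ & $\Oc(C_G\,\eps^{-2})$\\
\midrule
DSAP & nonsmooth, noisy & $\Oc(D\eps^{-1})$ & $\Ot(\eps^{-2})$\\
DSAP & smooth, noisy & $\Oc(D\eps^{-1/2})$ & $\Ot(\eps^{-2})$\\
\bottomrule
\end{tabular}
\caption{Guarantees for convex problems with $\gamma$ and $M$ fixed. Each $C_G$ denotes a factor that may depend on the network.}
\label{tab:compare}
\end{table}

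{\bf Centralized safe methods.} Such a method can be run on a network by flooding once per iteration, which gives the round counts in the first and third rows. Relative to these, DSAP saves a factor of $\eps^{-3/2}$ for smooth problems and $\eps^{-1}$ for nonsmooth ones. The assumptions differ in some respects: \cite{UAKK24,UL25} allow subGaussian gradient noise where we assume bounded noise, and \cite{HA25} also covers adversarial losses.

{\bf Communication sliding.} The stochastic method of \cite{LLZ20} assumes that the agents can optimize over known feasible sets. DSAP has the same exponents of $\eps$ when the feasible set is unknown, is split among the agents, and may never be left.

\section{Lower Bounds and the Price of Safety}\label{sec:lower}

In this section algorithms may be randomized, may share their randomness, and may send messages of any length. We first show that the bounds of Theorem \ref{thm:upper} cannot be improved, apart from constants and the logarithm, even if only the output has to be safe.

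\begin{theorem}[Optimality of DSAP]\label{thm:lower}
Fix any connected graph of diameter $D\ge1$, $M\in[1,\infty]$ and $\gamma,\eps\in(0,1/4]$, and write $\kappa=\kappa(\gamma\eps)$. Consider an algorithm with $R$ rounds and at most $q\ge1$ queries per agent, which need not be safe. Suppose that on every instance satisfying Assumptions \ref{as:convex}--\ref{as:safe}, its outputs are safe and $\eps$-optimal with probability at least $2/3$.
\begin{enumerate}
\item[(i)] In every dimension, $q\ge1/(36\gamma^2\eps^2)$.
\item[(ii)] If $\kappa\ge800$ and $d\ge C\kappa^4\log(\kappa q)$ for a universal constant $C$, then $R\ge D\kappa/400$. This part uses only noiseless instances.
\end{enumerate}
\end{theorem}

Part (ii) applies when the dimension is too large for an agent to survey its own functions. At the other extreme, suppose queries are exact and unlimited in number. If they may be unsafe, $D$ rounds suffice: each agent tabulates its functions on a fine net and floods the table once. Safety rules this out, because the region certified for all agents can grow only a little with each exchange.

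\begin{theorem}[Price of safety with free queries]\label{thm:price}
Fix any connected graph of diameter $D\ge1$, any $d\ge1$, $M=\infty$, $\gamma,\eps\in(0,1/4]$ and $\delta\le1/10$. Suppose queries are noiseless and their number is unrestricted. The least number of rounds with which one can keep all queries safe and output safe $\eps$-optimal points, with probability at least $1-\delta$, is
\[
\Theta\Big(\frac D\gamma\log\frac1\eps\Big).
\]
\end{theorem}

The proofs are in Appendix \ref{app:lower}.

\section{Conclusion}

We determined, up to universal constants, the number of rounds needed for safe convex optimization in high dimension when the constraints are unknown and spread over a network. One algorithm attains this number together with a nearly optimal number of queries. We did not optimize the constants, and a logarithmic gap remains in the query complexity. Two questions are left open. One is whether the smooth rate can be attained with messages of $\Oc(d)$ numbers. The other is how the round complexity moves between the regimes of Theorems \ref{thm:lower} and \ref{thm:price} as the dimension and the query budget vary.

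\begin{thebibliography}{UAKK24}

\bibitem[AmT21]{AmT21} S.~Amani and C.~Thrampoulidis. Decentralized multi-agent linear bandits with safety constraints. In \emph{AAAI}, 2021.

\bibitem[AS15]{AS15} Y.~Arjevani and O.~Shamir. Communication complexity of distributed convex learning and optimization. In \emph{NeurIPS}, 2015.

\bibitem[AuT06]{AuT06} A.~Auslender and M.~Teboulle. Interior gradient and proximal methods for convex and conic optimization. \emph{SIAM Journal on Optimization}, 2006.

\bibitem[AH16]{AH16} N.~S. Aybat and E.~Yazdandoost Hamedani. A primal-dual method for conic constrained distributed optimization problems. arXiv:1607.02536, 2016.

\bibitem[CCKS23]{CCKS23} T.-J. Chang, S.~Chaudhary, D.~Kalathil, and S.~Shahrampour. Dynamic regret analysis of safe distributed online optimization for convex and non-convex problems. \emph{Transactions on Machine Learning Research}, 2023.

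\bibitem[Cut19]{Cut19} A.~Cutkosky. Anytime online-to-batch, optimism and acceleration. In \emph{ICML}, 2019.

\bibitem[DGN14]{DGN14} O.~Devolder, F.~Glineur, and Yu.~Nesterov. First-order methods of smooth convex optimization with inexact oracle. \emph{Mathematical Programming}, 2014.

\bibitem[HA25]{HA25} S.~Hutchinson and M.~Alizadeh. Constrained online convex optimization with Polyak feasibility steps. In \emph{ICML}, 2025. arXiv:2502.13112.

\bibitem[HCA24]{HCA24} S.~Hutchinson, T.~Chen, and M.~Alizadeh. Optimistic safety for online convex optimization with unknown linear constraints. arXiv:2403.05786, 2024.

\bibitem[LLZ20]{LLZ20} G.~Lan, S.~Lee, and Y.~Zhou. Communication-efficient algorithms for decentralized and stochastic optimization. \emph{Mathematical Programming}, 2020. arXiv:1701.03961.

\bibitem[Nes05]{Nes05} Yu.~Nesterov. Smooth minimization of non-smooth functions. \emph{Mathematical Programming}, 2005.

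\bibitem[PGBJ21]{PGBJ21} A.~Pacchiano, M.~Ghavamzadeh, P.~Bartlett, and H.~Jiang. Stochastic bandits with linear constraints. In \emph{AISTATS}, 2021.

\bibitem[SBB$^+$18]{SBB18} K.~Scaman, F.~Bach, S.~Bubeck, Y.~T. Lee, and L.~Massouli\'e. Optimal algorithms for non-smooth distributed optimization in networks. In \emph{NeurIPS}, 2018.

\bibitem[TJNO20]{TJNO20} K.~K. Thekumparampil, P.~Jain, P.~Netrapalli, and S.~Oh. Projection efficient subgradient method and optimal nonsmooth Frank--Wolfe method. In \emph{NeurIPS}, 2020.

\bibitem[UAKK24]{UAKK24} I.~Usmanova, Y.~As, M.~Kamgarpour, and A.~Krause. Log barriers for safe black-box optimization with application to safe reinforcement learning. \emph{Journal of Machine Learning Research}, 2024. arXiv:2207.10415.

\bibitem[UL25]{UL25} I.~Usmanova and K.~Y. Levy. Safe primal-dual optimization with a single smooth constraint. arXiv:2505.09349, 2025.

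\bibitem[WS16]{WS16} B.~Woodworth and N.~Srebro. Tight complexity bounds for optimizing composite objectives. In \emph{NeurIPS}, 2016.

\bibitem[XAG25]{XAG25} Q.~Xu, N.~S. Aybat, and M.~G\"urb\"uzbalaban. An accelerated primal dual algorithm with backtracking for decentralized constrained optimization. arXiv:2512.07085, 2025.

\bibitem[ZL22]{ZL22} Z.~Zhang and G.~Lan. Solving convex smooth function constrained optimization is almost as easy as unconstrained smooth optimization. arXiv preprint, 2022.

\end{thebibliography}

\appendix

\section{Analysis of DSAP}\label{app:upper}

We first record some facts used throughout this appendix.

\paragraph{Parameters.} Since $L\ge1$ and $\mu\le2^{-12}$, we have $\sqrt{L/\mu}\ge64$. Together with $L\le1/\mu$, this gives
\begin{equation}\label{eq:facts}
K\ge64,\qquad \frac L\mu\le K^2\le\frac{2L}\mu,\qquad K\mu\le\sqrt2,\qquad \frac{\iota}{m}\le K\mu^2,\qquad Km\le\frac{2\iota}{\mu^2}.
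\end{equation}
In particular $m\le\iota/(32\mu^2)$, so $1+\ln m\le\ln\iota+2\ln(1/\mu)\le\iota$.

\paragraph{Concentration.} Let $\mathbf a$ be a vector determined before a query. By Hoeffding's lemma, $\langle\xib,\mathbf a\rangle$ is conditionally $\|\mathbf a\|$-subGaussian. By H\"older's inequality, $\langle\xib,\mathbf a\rangle\pm\zeta$ is conditionally $(1+\|\mathbf a\|)$-subGaussian. Ville's inequality states that a nonnegative supermartingale starting at $1$ ever exceeds $e^\iota$ with probability at most $e^{-\iota}$. It implies that, for $n$ conditionally $\sigma$-subGaussian terms,
\begin{equation}\label{eq:azuma}
\text{with probability at least }1-e^{-\iota},\text{ all partial sums are at most }\sigma\sqrt{2n\iota}.
\end{equation}

\subsection{Proof of Lemma \ref{lem:probe}}

Write $\vb=\vb_m$ for the slope of $\ell$. By the subgradient inequality, for every $\p$,
\begin{equation}\label{eq:minorant}
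\ell(\p)-\bar\zeta\le\phi(\p)+\frac1m\sum_t\langle\xib_t,\p-\p_t\rangle .
\end{equation}
Completing the square gives, for all $\x$ and $\p$,
\[
\ell(\p)-\bar\zeta+\frac{\|\p-\x\|^2}{2\mu}=\check\ell(\x)+\frac{\|\p-\x+\mu\vb\|^2}{2\mu}.
\]
Take $\p=\prox(\x)=\x-\mu\nabla\phi^\mu(\x)$ and apply \eqref{eq:minorant}. For every $\x$, we obtain
\begin{equation}\label{eq:lowermodel}
\check\ell(\x)+\frac\mu2\|\vb-\nabla\phi^\mu(\x)\|^2\le\phi^\mu(\x)+\frac1m\sum_t\langle\xib_t,\prox(\x)-\p_t\rangle .
\end{equation}

Next we bound $\check\ell(\y)$ from below. Running means satisfy the identity $\sum_t\|\vb-\s_t\|^2=\sum_t(1-\frac1t)\|\vb_{t-1}-\s_t\|^2$. Substituting $\p_t=\y-\mu\vb_{t-1}$, we find
\begin{align*}
\frac1m\sum_t\Big(\phi(\p_t)+\frac{\|\p_t-\y\|^2}{2\mu}\Big)-\check\ell(\y)
&=\frac{\mu}{2m}\sum_t\big(\|\vb_{t-1}-\s_t\|^2-\|\vb-\s_t\|^2\big)\\
&=\frac\mu{2m}\sum_t\frac{\|\vb_{t-1}-\s_t\|^2}{t}\le\frac{2\mu(1+\ln m)}{m}\le\frac{2\mu\iota}m .
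\end{align*}
Let $\p_\ast=\prox(\y)$ and $\w=\nabla\phi^\mu(\y)$. The function $\p\mapsto\phi(\p)+\|\p-\y\|^2/(2\mu)$ is $1/\mu$-strongly convex, with minimum $\phi^\mu(\y)$ at $\p_\ast$. Hence
\begin{equation}\label{eq:value}
\phi^\mu(\y)+\frac1m\sum_t\frac{\|\p_t-\p_\ast\|^2}{2\mu}\le\check\ell(\y)+\frac{2\mu\iota}{m}.
\end{equation}
Adding \eqref{eq:value} to \eqref{eq:lowermodel} at $\x=\y$ yields
\[
\frac\mu2\|\vb-\w\|^2\le\frac{2\mu\iota}m+\frac\mu m\sum_t\Big(\frac{\langle\xib_t,\p_\ast-\p_t\rangle}{\mu}-\frac{\|\p_\ast-\p_t\|^2}{2\mu^2}\Big).
\]
The point $\p_\ast$ is fixed, and $\p_t$ is determined before query $t$. The exponentials of the partial sums on the right therefore form a supermartingale, and the sum is at most $\iota$ with probability at least $1-e^{-\iota}$. We also apply \eqref{eq:azuma} to $\pm\zeta_t$. With probability at least $1-3e^{-\iota}$,
\begin{equation}\label{eq:good}
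\|\vb-\w\|^2\le6\iota/m\qquad\text{and}\qquad|\bar\zeta|\le\sqrt{2\iota/m}.
\end{equation}

Assume \eqref{eq:good}. By $L$-smoothness, \eqref{eq:value} and Young's inequality,
\begin{align*}
\phi^\mu(\x)&\le\phi^\mu(\y)+\langle\w,\x-\y\rangle+\frac L2\|\x-\y\|^2\\
&\le\check\ell(\x)+\frac{2\mu\iota}m+\frac{\|\vb-\w\|^2}{2L}+L\|\x-\y\|^2 .
\end{align*}
Since $\mu\le1/L$, the two middle terms sum to at most $5\iota/(Lm)\le5K\mu^2/L\le10\mu/K$. This proves \eqref{eq:upper}.

Finally, $\|\p_t-\y\|\le\mu$ gives $|\ell(\y)-\phi(\y)|\le2\mu+|\bar\zeta|$. For $\x\in\Bc$, the left side of \eqref{eq:tangent} is thus at most
\[
\tfrac52\mu+|\bar\zeta|+2\|\vb-\w\|\le\tfrac52\mu+(\sqrt2+2\sqrt6)\mu\sqrt K\le K\mu,
\]
where we used \eqref{eq:facts} and, in the last step, $K\ge64$. \qed

\subsection{Proof of Lemma \ref{lem:telescope}}

The updates give $A_k\x_k=A_{k-1}\x_{k-1}+\z_k$ and $\x_k-\y_k=(\z_k-\z_{k-1})/A_k$, with $K\le A_k\le4K$. Apply \eqref{eq:upper} at $\x_k$ and multiply by $A_k$. Since $\check\ell_k$ is affine and $L/A_k\le K\mu$,
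\[
A_k\phi^\mu(\x_k)\le A_{k-1}\check\ell_k(\x_{k-1})+\check\ell_k(\z_k)+K\mu\|\z_k-\z_{k-1}\|^2+40\mu .
\]
We bound the first term by \eqref{eq:lowermodel} and the second by $\check\ell_k\le\ell_k-\bar\zeta_k$. This gives
\begin{equation}\label{eq:onecycle}
A_k\phi^\mu(\x_k)\le A_{k-1}\phi^\mu(\x_{k-1})+\ell_k(\z_k)+K\mu\|\z_k-\z_{k-1}\|^2+40\mu+\frac1m\sum_{t=1}^mX_{k,t},
\end{equation}
where
\[
X_{k,t}=A_{k-1}\langle\xib_{k,t},\prox(\x_{k-1})-\p_{k,t}\rangle-\zeta_{k,t}
\]
and the subscript $(k,t)$ refers to query $t$ of the probe of $\phi$ in cycle $k$. The point $\z_k$, which depends on the noise of cycle $k$, does not occur in $X_{k,t}$. The vector paired with $\xib_{k,t}$ is determined before the query, and
\[
A_{k-1}\|\prox(\x_{k-1})-\p_{k,t}\|\le A_{k-1}\big(2\mu+\|\x_{k-1}-\y_k\|\big)\le8K\mu+2\le14 .
\]
Thus the $3Km$ variables $X_{k,t}$ are conditionally $15$-subGaussian, whether or not the probes are accurate. By \eqref{eq:azuma}, outside an event of probability $e^{-\iota}$, for all $n$,
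\[
\frac1m\sum_{k\le n}\sum_tX_{k,t}\le15\sqrt{6K\iota/m}\le37K\mu .
\]
Now sum \eqref{eq:onecycle} over $k\le n$. The lemma follows from $40n\mu+37K\mu\le40A_n\mu$ and $\phi-\mu/2\le\phi^\mu\le\phi$. \qed

\subsection{Proof of Lemma \ref{lem:step}}

By Assumptions \ref{as:convex} and \ref{as:safe},
\begin{equation}\label{eq:comparator}
\ub\in\Bc,\qquad g(\ub)\le-\alpha,\qquad\rho\big(f(\ub)-f_\ast\big)\le\alpha/16 .
\end{equation}

\paragraph{Noise at the comparator.} For the probe of $\phi$ in cycle $k$, let
\[
e_{\phi,k}=\frac1m\sum_t\big(\zeta_{k,t}+\langle\xib_{k,t},\ub-\p_{k,t}\rangle\big).
\]
By \eqref{eq:minorant}, the model of $\phi$ satisfies $\ell_k(\ub)\le\phi(\ub)+e_{\phi,k}$. Each summand is conditionally $4$-subGaussian, because $\|\ub-\p_{k,t}\|\le3$. By \eqref{eq:azuma}, outside an event of probability $Ne^{-\iota}$,
\begin{equation}\label{eq:fnoise}
\sum_{k\le n}e_{f_i,k}\le4\sqrt{6K\iota/m}\le10K\mu\qquad\text{for all }i\text{ and }n .
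\end{equation}
Put $\mathbf e_k=(e_{g_i,k})_{i\in[N]}$ and $W_k=\Phi(\Q_{k-1}+\mathbf e_k)-\Phi(\Q_{k-1})$. By the definition of $\Phi$, the variable $\exp(\eta W_k)$ is a convex combination of $1$ and the variables $\exp(\eta e_{g_i,k})$. The weights are determined before cycle $k$, so its conditional expectation is at most $\exp(8\eta^2/m)$. By Ville's inequality, outside an event of probability $e^{-\iota}$,
\begin{equation}\label{eq:gnoise}
\sum_{k\le n}W_k\le\frac{24K\eta}m+\frac\iota\eta\le25K\mu\qquad\text{for all }n\in[3K].
\end{equation}

\paragraph{Summing the steps.} Assume \eqref{eq:fnoise} and \eqref{eq:gnoise}, and assume that all probes are accurate. A tangent of $g_i^\mu$ lies below $g_i$, so \eqref{eq:tangent} gives $\ell^g_{i,k}(\ub)\le g_i(\ub)+K\mu\le K\mu$. Hence $\ub\in\Pc_k$. Since $H_k$ is $4K\mu$-strongly convex and $\z_k$ minimizes it over $\Pc_k$,
\begin{equation}\label{eq:threepoint}
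H_k(\z_k)+2K\mu\|\ub-\z_k\|^2\le H_k(\ub)+\mu .
\end{equation}
The final $\mu$ is not needed here. We keep it to allow inexact minimization in Appendix \ref{app:variants}.

By \eqref{eq:comparator}, $\boldsymbol\ell^g_k(\ub)+\alpha\mathbf 1\le\mathbf e_k$ in each coordinate. Since $\Phi$ is monotone, \eqref{eq:threepoint} implies
\begin{multline*}
\rho\ell^f_k(\z_k)+\Phi(\Q_k)-\Phi(\Q_{k-1})+2K\mu\|\z_k-\z_{k-1}\|^2\\
\le\rho\ell^f_k(\ub)+W_k+2K\mu\big(\|\ub-\z_{k-1}\|^2-\|\ub-\z_k\|^2\big)+\mu .
\end{multline*}
Sum over $k\le n$, and use $\Phi(\zero)=\ln(N+1)/\eta\le K\mu$ and $\|\ub-\z_0\|\le2$. The left side in the lemma is then at most
\[
\rho nf(\ub)+(10\rho+25+8+1)K\mu+n\mu\le\rho nf(\ub)+35A_n\mu ,
\]
as claimed. \qed

\subsection{Proof of Lemma \ref{lem:level}}

Suppose $g(\x)>0$. By convexity, $\x'=\frac{\gamma}{\gamma+g(\x)}\x$ is safe, and $\|\x-\x'\|\le g(\x)/\gamma$. Hence $f(\x)-f_\ast\ge-g(\x)/\gamma$, and $\Psi_\alpha(\x)\ge\alpha+\frac{15}{16}g(\x)>\alpha$. This contradicts the hypothesis, so $\x$ is safe and $f(\x)\ge f_\ast$. Both terms of $\Psi_\alpha(\x)$ are therefore nonnegative, and each is at most $9\alpha/16$. \qed

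\subsection{Proof of Lemma \ref{lem:phase}}

\paragraph{The good event.} A phase contains $6NK$ probes. All of them are accurate, and the conclusions of Lemma \ref{lem:telescope} (for all $2N$ functions) and Lemma \ref{lem:step} hold, except with probability at most
\[
(18NK+3N+1)e^{-\iota}\le\frac{44N}{\mu}\Big(\frac{\delta\mu}{N}\Big)^4\le\delta\mu .
\]
The rest of the proof takes place on this event.

\paragraph{The averages.} Let $E_n=K\mu V_n+41A_n\mu$. Averaging Lemma \ref{lem:telescope} over the losses, and applying it to each constraint, gives
\[
A_nf(\x_n)\le Kf(\x_0)+\sum_{k\le n}\ell^f_k(\z_k)+E_n,\qquad
A_n\big(g_i(\x_n)+\alpha\big)\le K\big(g_i(\x_0)+\alpha\big)+Q_{n,i}+E_n .
\]
The second bound implies $A_n(g(\x_n)+\alpha)_+\le K(g(\x_0)+\alpha)_++\Phi(\Q_n)+E_n$. Add $\rho$ times the first bound, and apply Lemma \ref{lem:step} and \eqref{eq:comparator}. Since $1+\rho\le17/16$, the total coefficient of $V_n$ is negative, and we obtain
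\[
\Psi_\alpha(\x_n)\le\frac{K\Psi_\alpha(\x_0)+n\alpha/16}{K+n}+79\mu\le\frac{K\alpha/2+n\alpha/16}{K+n}+\frac\alpha{16}.
\]
The right side is at most $9\alpha/16$ for every $n$, and it equals $15\alpha/64\le\alpha/4$ for $n=3K$. By Lemma \ref{lem:level},
\begin{equation}\label{eq:avg}
g(\x_n)\le-7\alpha/16\quad\text{and}\quad0\le f(\x_n)-f_\ast\le9\alpha/\gamma\qquad\text{for }0\le n\le3K .
\end{equation}
Since $\y_1=\x_0$, both claims about points near $\y_1$ follow. It remains to treat $\y_{k+1}$ for $1\le k<3K$.

\paragraph{Safety of the probes.} Let $\tau$ be the affine tangent of $g_i^\mu$ at $\y_k$. We have $\tau(\x_k)\le g_i(\x_k)\le-7\alpha/16$. Since $\z_k\in\Pc_k$, inequality \eqref{eq:tangent} gives $\tau(\z_k)\le2K\mu$. Also,
\[
\|\y_{k+1}-\y_k\|\le\|\y_{k+1}-\x_k\|+\|\x_k-\y_k\|\le4/K .
\]
By $L$-smoothness of $g_i^\mu$ and $L/K^2\le\mu$,
\[
g_i(\y_{k+1})\le\frac\mu2+\frac{A_k\tau(\x_k)+\tau(\z_k)}{A_{k+1}}+\frac L2\cdot\frac{16}{K^2}\le-\frac{7\alpha}{32}+11\mu\le-\mu .
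\]
This holds for every $i$, so the ball of radius $\mu$ around $\y_{k+1}$ is safe.

\paragraph{Near-optimality of the probes.} Let $\boldsymbol\Delta=\x_k-\x_{k-1}$, so that $\|\boldsymbol\Delta\|\le2/K$. The updates give $\y_{k+1}=\x_k+c\boldsymbol\Delta$ with $c=A_{k-1}/A_{k+1}\in[0,1]$. The function $F=\frac1N\sum_if_i^\mu$ is $L$-smooth. Add its quadratic upper bound around $\x_k$ at $\y_{k+1}$ to $c$ times the same bound at $\x_{k-1}$. The linear terms cancel, leaving
\[
F(\y_{k+1})\le F(\x_k)+c\big(F(\x_k)-F(\x_{k-1})\big)+L\|\boldsymbol\Delta\|^2 .
\]
By \eqref{eq:avg} and $f-\mu/2\le F\le f$, we get $f(\y_{k+1})-f_\ast\le18\alpha/\gamma+5\mu$. Moving a distance $\mu$ adds at most $\mu$, and $6\mu\le\alpha/\gamma$. \qed

\subsection{Completing the proof of Theorem \ref{thm:upper}}

We index the parameters by the phase $j$. The first phase satisfies the hypothesis of Lemma \ref{lem:phase}, because $\Psi_\gamma(\zero)\le\rho\le\gamma/2$. If the phase with margin $\alpha$ succeeds, its output satisfies
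\[
\Psi_{\alpha/2}(\hat\x)\le\Psi_\alpha(\hat\x)\le\alpha/4,
\]
which is the hypothesis for the next phase. All phases therefore succeed with probability at least $1-\delta\sum_j\mu_j\ge1-\delta$, and then all queries are safe. After phase $J=\lceil\log_2(4/\eps)\rceil$, the output is safe by Lemma \ref{lem:level}, and
\[
f(\hat\x)-f_\ast\le\frac{\alpha_J}{4\rho}=2^{2-J}\le\eps .
\]

Phase $j$ takes $3K_jD\le3\sqrt2\,D\kappa(\mu_j)$ rounds and $6K_jm_j\le12\iota_j/\mu_j^2$ queries per agent. Both bounds grow by a factor of at least $\sqrt2$ per phase, so their sums are dominated by phase $J$. Since $\mu_J\ge2^{-15}\gamma\eps$, the theorem follows. \qed

\section{Variants of DSAP}\label{app:variants}

\subsection{Proof of Proposition \ref{prop:short}}

For $M=\infty$, we have $1\le K\mu\le\sqrt2$ and $\eta\le\iota$. Replace $\Pc_k$ by $\Bc$, and let $\z_k\in\Bc$ be any point within $\mu/24$ of the minimizer of $H_k$ over $\Bc$.

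All models have slopes of norm at most $1$, and $\nabla\Phi$ has nonnegative entries that sum to at most $1$. Hence $\z\mapsto H_k(\z)+2K\mu\|\ub-\z\|^2$ is Lipschitz on $\Bc$ with constant $\rho+1+16K\mu\le24$. So \eqref{eq:threepoint} remains true. The linear constraints defining $\Pc_k$ were needed only to prove $g(\y_{k+1})\le-\mu$. That bound now follows directly from \eqref{eq:avg}, because $\|\y_{k+1}-\x_k\|\le2/K\le2\mu$. The rest of Appendix \ref{app:upper} is unchanged.

It remains to compute $\z_k$. The Hessian of $H_k$ lies between $4K\mu I$ and $(4K\mu+\eta)I$, so its condition number is $\Oc(\iota)$. Projected gradient descent reaches the required distance in $\Oc(\iota\log(1/\mu))=\Oc(\iota^2)$ steps. Agent $i$ keeps its own models and its own coordinate $Q_{k-1,i}$. Given $\z$, it can compute $\omega_i=\exp(\eta(Q_{k-1,i}+\ell^g_{i,k}(\z)+\alpha))$, and
\[
\nabla H_k(\z)=\frac\rho N\sum_i\nabla\ell^f_{i,k}+\frac{\sum_i\omega_i\nabla\ell^g_{i,k}}{1+\sum_i\omega_i}+4K\mu(\z-\z_{k-1}).
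\]
The three sums can be collected and broadcast along a breadth-first spanning tree in $2D$ rounds, with $\Oc(d)$ numbers per message. A cycle thus costs $\Oc(D\iota^2)$ rounds. \qed

\subsection{Proof of Proposition \ref{prop:regret}}

The union bound in the proof of Theorem \ref{thm:upper} covers infinitely many phases. By Lemma \ref{lem:phase}, every point played in phase $j$ is then safe and $(19\alpha_j/\gamma)$-optimal.

Phase $j$ lasts $3K_j(2m_j+D)\ge4^j$ rounds. So only $\Oc(\log T)$ phases begin by round $T$, and all of them have $\iota_j\le\bar\iota$ for some $\bar\iota=\Oc(\log\frac{NT}{\gamma\delta})$. Summing over these phases, the regret is at most
\[
\frac{19}\gamma\sum_j\alpha_j\min\Big\{T,\frac{12\bar\iota}{\mu_j^2}\Big\}+\frac{57D}{\gamma}\sum_j\alpha_jK_j .
\]
Split the first sum at $\alpha_j=\sqrt{\bar\iota/T}$. Each part is bounded by a geometric series with sum $\Oc(\sqrt{\bar\iota T})$. In the second sum, each term is $\Oc(\min\{1,\sqrt{M\alpha_j}\})=\Oc(\gamma\kappa(\gamma))$. \qed

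\section{Lower Bounds}\label{app:lower}

Fix two agents $\mathsf A$ and $\mathsf B$ at distance $D$. We call stages $(j-1)D+1,\dots,jD$ \emph{epoch} $j$. The answers that one of these agents receives in an epoch cannot affect the other agent in the same epoch. The \emph{seed} is all the internal randomness of the algorithm. Throughout, $s$ is the first coordinate of $\x$, and every agent has the loss $f_i(\x)=-s$.

\subsection{Proof of Theorem \ref{thm:lower}(i)}

Let $g_i\equiv-\gamma$ for $i\ne\mathsf A$. Let $g_{\mathsf A}(\x)$ be either $\gamma(2s-1)$ or $\gamma(2s-1)-4\gamma\eps$. Gradients are exact, and values carry independent standard Gaussian noise. Both instances satisfy the assumptions.

A correct output has $s\le1/2$ in the first instance and $s\ge1/2+\eps$ in the second. The two laws of the execution are therefore at total variation distance at least $1/3$. By the chain rule, their Kullback--Leibler divergence is at most $q(4\gamma\eps)^2/2$. Pinsker's inequality gives $1/9\le4q\gamma^2\eps^2$. \qed

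\subsection{Proof of Theorem \ref{thm:lower}(ii)}

Replacing $M$ by $\min\{M,1/(\gamma\eps)\}$ leaves $\kappa$ unchanged and can only shrink the class of instances. We may thus assume that $M$ is finite and $\kappa=\sqrt{M/(\gamma\eps)}\le1/(\gamma\eps)$. Put $n=\lfloor\kappa/200\rfloor$, so that $n-1\ge\kappa/400$. We suppose that $R<(n-1)D$ and derive a contradiction. Under this supposition, the whole execution lies in epochs $1,\dots,n-1$.

\paragraph{The instance.} Among the coordinates other than $s$, choose $n$ disjoint blocks of size $d'=\lfloor(d-1)/n\rfloor$. For $k\in[n]$, let $\w_k$ be supported on block $k$, with independent uniform entries $\pm1/\sqrt{d'}$. Put $\omega=1/(16n^{3/2})$ and
\[
c_0(\x)=\frac{s}{\sqrt n},\qquad c_k(\x)=\langle\w_k,\x\rangle,\qquad r_k(\x)=\big(c_{k-1}(\x)-c_k(\x)-\omega\big)_+ .
\]
Agent $\mathsf A$ \emph{owns} the odd indices $k\in[n]$, and $\mathsf B$ owns the even ones. For $a\in\{\mathsf A,\mathsf B\}$, define
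\[
S_a(\x)=\Big(\sum_{k\text{ owned by }a}r_k(\x)^2\Big)^{1/2},\qquad h_a(\x)=\max\big\{S_a(\x),\,2\|\x\|-2\big\},
\]
and
\[
g_a(\x)=\tfrac14h_a^{1/M}(\x)+\gamma(2s-1),
\]
where $h_a^{1/M}$ is the Moreau envelope with parameter $1/M$. All other agents have $g_i\equiv-\gamma$. Answers are exact.

The linear forms $c_{k-1}-c_k$ owned by one agent have disjoint supports and norms at most $\sqrt2$. Hence $S_a$ is convex and $\sqrt2$-Lipschitz, with $S_a(\x)\le\sqrt2\|\x\|$. It follows that $h_a$ is convex, nonnegative and $2$-Lipschitz, and that $h_a(\x)=2\|\x\|-2$ whenever $\|\x\|\ge4$. So $g_a$ is convex, $1$-Lipschitz and $M$-smooth, with $g_a(\zero)=-\gamma$.

Every safe point has $s\le1/2$. Let $\x_\ast$ have $s=1/2$ and remaining part $\frac1{2\sqrt n}\sum_k\w_k$. Then $\|\x_\ast\|^2=1/2$ and $h_{\mathsf A}(\x_\ast)=h_{\mathsf B}(\x_\ast)=0$, so $\x_\ast$ is safe. All assumptions hold, and $f_\ast=-1/2$.

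\paragraph{A truncated execution.} Consider the execution with the same seed in which, during epoch $j$, answers are computed with all terms $r_k$, $k>j$, deleted. Let $h_{a,j}\le h_a$ be the truncated function. For a query $\x$ of agent $a$ in epoch $j$, let $\p$ be the minimizer of $h_{a,j}(\p)+\frac M2\|\p-\x\|^2$. Call $k$ \emph{hidden} from this query if $c_k$ occurs in a deleted term owned by $a$. Then $\p$ is independent of $\w_k$ for every hidden $k$:
\begin{itemize}
\item If $a$ owns $j$, the hidden indices are at least $j+1$. Both $\x$ and $\p$ are functions of the seed and $\w_1,\dots,\w_j$.
\item If $a$ does not own $j$, the hidden indices are at least $j$. The function $h_{a,j}$ and all answers of earlier epochs involve only $\w_1,\dots,\w_{j-1}$. The other agent's answers in epoch $j$ have not reached $a$. So $\x$ and $\p$ are functions of the seed and $\w_1,\dots,\w_{j-1}$.
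\end{itemize}
Likewise, the output $\hat\x$ of $\mathsf A$ in the truncated execution is independent of $\w_n$.

For a fixed $\p$ with $\|\p\|\le4$, Hoeffding's inequality gives $\Pr(|c_k(\p)|>\omega/2)\le2e^{-d'\omega^2/128}$. Take a union bound over the two agents, the epochs, the queries in an epoch and the hidden indices, and include the pair $(\hat\x,n)$. There are at most $2n^2q+1$ events. If $C$ is large enough, then with probability at least $9/10$:
\begin{enumerate}
\item[(a)] for every query of $\mathsf A$ or $\mathsf B$, either $\|\p\|>4$ or $|c_k(\p)|\le\omega/2$ for all hidden $k$;
\item[(b)] either $\|\hat\x\|>4$ or $|c_n(\hat\x)|\le\omega/2$.
\end{enumerate}

In either case of (a), we have $h_a(\p)=h_{a,j}(\p)$. Since $h_a\ge h_{a,j}$ everywhere, $\p$ also minimizes $h_a(\p)+\frac M2\|\p-\x\|^2$. The two envelopes therefore have the same value at $\x$ and the same gradient $M(\x-\p)$. By induction over the queries, the true and truncated executions coincide.

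\paragraph{The output is incorrect.} Assume (a) and (b), and suppose that $\hat\x$ is $\eps$-optimal. Its first coordinate then satisfies $s\ge1/2-\eps\ge1/4$. If $\|\hat\x\|\le4$, then (b) gives
\[
\sum_{k=1}^nr_k(\hat\x)\ge c_0(\hat\x)-c_n(\hat\x)-n\omega\ge\frac1{4\sqrt n}-2n\omega=\frac1{8\sqrt n}.
\]
By the Cauchy--Schwarz inequality, $S_{\mathsf A}(\hat\x)^2+S_{\mathsf B}(\hat\x)^2\ge1/(64n^2)$. So one of the two agents, say $a$, has
\[
r:=h_a(\hat\x)\ge\frac1{12n}>\frac{16}\kappa .
\]
If $\|\hat\x\|>4$, the same bound holds because $h_a(\hat\x)\ge6$.

Within distance $r/4$ of $\hat\x$, we have $h_a\ge r/2$. Beyond that distance, the quadratic term in the envelope is at least $Mr^2/32$. Therefore
\[
h_a^{1/M}(\hat\x)\ge\min\Big\{\frac r2,\frac{Mr^2}{32}\Big\}>\min\Big\{\frac8\kappa,\frac{8M}{\kappa^2}\Big\}=8\gamma\eps ,
\]
and $g_a(\hat\x)>2\gamma\eps+\gamma(2s-1)\ge0$. The output is thus unsafe or not $\eps$-optimal with probability at least $9/10$ over the seed and the vectors $\w_k$. The same holds for some fixed choice of these vectors, which is a contradiction. \qed

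\subsection{Proof of Theorem \ref{thm:price}}

\paragraph{Lower bound.} In the base instance, every agent has the constraint $\gamma(s-1)$, so $f_\ast=-1$. Let $b_k=1-(1-\gamma)^k$ for $k\ge0$. For $a\in\{\mathsf A,\mathsf B\}$, the instance $I(a,k)$ changes only the constraint of agent $a$, to
\[
\max\{\gamma(s-1),\ s-b_{k+1}\}.
\]
The two pieces meet at $s=b_k$, where the oracle returns the gradient of the first piece. Hence $I(a,k)$ gives the same answers as the base instance for $s\le b_k$, and its safe set is $\{s\le b_{k+1}\}$. All these instances satisfy the assumptions.

Run a correct algorithm on the base instance, and count the outputs as final queries. Let $J_k$ be the first epoch in which $\mathsf A$ or $\mathsf B$ queries a point with $s>b_k$, and let $J_k=\infty$ if there is none. Then $1\le J_0\le J_1\le\cdots$.

Suppose $J_k=J_{k+1}=j<\infty$, and say that $\mathsf B$ is the agent that exceeds $b_{k+1}$ in epoch $j$. With the same seed, the execution on $I(\mathsf A,k)$ agrees with the base execution through epoch $j-1$. The queries of $\mathsf B$ in epoch $j$ agree as well, and one of them is unsafe in $I(\mathsf A,k)$. The case of $\mathsf A$ is symmetric, so
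\[
\Pr(J_k=J_{k+1}<\infty)\le2\delta\qquad\text{for every }k .
\]

Let $n$ be the largest integer with $(1-\gamma)^n>\eps$. Since $\gamma,\eps\le1/4$, we have $n\ge\frac{\ln(1/\eps)}{2\gamma}-1\ge\frac{\ln(1/\eps)}{4\gamma}$. A correct output has $s\ge1-\eps>b_n$, and then $J_n\le\lfloor R/D\rfloor+1$. If $R\le Dn/2$, this forces $J_k=J_{k+1}<\infty$ for at least $n/2$ of the indices $k=0,\dots,n-1$. By Markov's inequality, that event has probability at most $4\delta<1-\delta$. Hence
\[
R>\frac{Dn}2\ge\frac{D\ln(1/\eps)}{8\gamma}.
\]

\paragraph{Upper bound.} The agents fix a finite $(\gamma\eps/4)$-net contained in $\Bc$. Since $g((1-\eps/4)\x_\ast)\le-\gamma\eps/4$, the net contains a safe $(\eps/2)$-optimal point $\ub_\ast$.

For each net point $\ub$, they keep a number $t_{\ub}\in[0,1]$, initially $0$. In one exchange, all agents query all points $t_{\ub}\ub$, flood the values for $D$ rounds, and set
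\[
t_{\ub}\leftarrow\min\{1,\ t_{\ub}-g(t_{\ub}\ub)\}.
\]
Since $g$ is $1$-Lipschitz and $\|\ub\|\le1$, all these points are safe by induction. Convexity gives $-g(t\ub_\ast)\ge\gamma(1-t)$ for $t\in[0,1]$, so each exchange multiplies $1-t_{\ub_\ast}$ by at most $1-\gamma$. After $\lceil\gamma^{-1}\ln(2/\eps)\rceil$ exchanges, the point $t_{\ub_\ast}\ub_\ast$ is $\eps$-optimal. The agents make one more exchange and output the queried point with the smallest value of $f$. This takes $\Oc(D\gamma^{-1}\log(1/\eps))$ rounds. \qed

\end{document}
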